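# A short proof of the finite sample bound for semi-supervised learning under the cluster assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Singh, Nowak and Zhu showed that, under a cluster assumption, $m$ unlabeled examples can replace clairvoyant knowledge of the decision sets once the margin exceeds a multiple of $((\log m)^2/m)^{1/d}$. Their proof estimates the marginal density with a higher order kernel and then analyzes chains of unlabeled points. In this paper, we give a proof that needs neither step. The learner chooses any model that fits a histogram of the unlabeled data and treats it as the truth. Counting density jumps along vertical lines shows that this model has the correct decision sets outside a thin strip. The argument covers both separated and overlapping clusters, and it replaces $(\log m)^2$ by $\log m$ in the margin condition and in the error bound. We also state three conventions on which the original proof relies, and show by example that the result fails without them.

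## 1 Introduction

Semi-supervised learning (SSL) uses plentiful unlabeled data to reduce the need for labels. Under the cluster assumption, the target function is smooth on certain *decision sets* that can be recognized from the marginal density. A natural benchmark is then a *clairvoyant* supervised learner, which is told these sets. The main result of Singh, Nowak and Zhu [1, Corollary 1], also published in [2], says that a semi-supervised learner with $n$ labeled and $m$ unlabeled examples matches this benchmark up to an additive error

$$O\left(\frac1m+n\left(\frac{(\log m)^2}{m}\right)^{1/d}\right),$$

provided the margin is not too small.

Earlier, Rigollet [3] had analyzed classification when the clusters are components of a density level set. The framework of [1] was later extended to multiple manifolds [4], applied to autoencoders [5], and compared with other accounts of the value of unlabeled data [6, 7]. The only proof of the result that we know is the original one. It derives a sup-norm bound for a kernel density estimator and deduces that the unlabeled sample is dense. It then shows that suitable chains of sample points exist within each decision set, and that no such chain joins two different sets.

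We compare two *models* instead. The density of a model jumps at its boundaries and nowhere else. If two models have similar histograms, then on each vertical line every boundary of either one is close to a boundary of the other. Hence they place the same number of boundaries between two given points. This one symmetric argument replaces both chain arguments. Since an empirical histogram is only compared with its own expectation, there is also no estimation bias to analyze.

Several ingredients are borrowed. The use of density jumps, and the reduction of the risk bound to correctly grouping $n+1$ points, come from [1]. Choosing a model that fits empirical frequencies is the minimum distance method [8, 9]. Locating jumps by histogram differences appears in Gayraud [10] and Henneuse [11]; the latter obtains the resolution $(\log m/m)^{1/d}$ in a regression setting. Treating boundary fragments one column at a time is standard [12].

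Section 2 sets out the model, and Section 3 describes how the decision sets are learned. The main result is stated in Section 4, and Section 5 examines its conventions. Section 6 concludes, and Section 7 contains the proofs.

## 2 Model distributions under the cluster assumption

We use the model of [1]. Write a point of $\mathcal X=[0,1]^d$ as $x=(u,t)$, where $u\in[0,1]^{d-1}$, and call $t$ its *height*. A *model* is a mixture density $p=\sum_{k=1}^K a_kp_k$, together with its components. The weights satisfy $a_k\ge a>0$, so the unknown number $K$ is at most $1/a$. The components satisfy the following conditions.

1. The support of $p_k$ is a connected set
$$C_k=\{(u,t)\in\mathcal X:\ g_k^{(1)}(u)\le t\le g_k^{(2)}(u)\},$$
where the real-valued boundary functions $g_k^{(1)},g_k^{(2)}$ are $L$-Lipschitz.
2. On $C_k$, we have $0<b\le p_k\le B$.
3. The density $p_k$ is Hölder-$\alpha_1$ on $C_k$. That is, its Taylor polynomial $TP_y$ at $y$, of the largest degree below $\alpha_1$, satisfies
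$$|p_k(z)-TP_y(z)|\le\kappa_1\|z-y\|^{\alpha_1}\qquad\text{for } y,z\in C_k,\ \|z-y\|\le\delta .$$

We observe $n$ i.i.d. labeled examples $\mathcal L=\{(X_i,Y_i)\}_{i=1}^n$ with marginal density $p$, and an independent sample $\mathcal U$ of $m$ points from $p$. Labels are bounded, $|Y|\le M$, and their conditional distribution is otherwise arbitrary. The risk is the probability of error or the mean square error, and $\mathcal E$ denotes the excess risk. Throughout, constants depend only on the fixed parameters $d,a,b,B,L,\alpha_1,\kappa_1,\delta,M$.

Two points in the support of $p$ lie in the same *decision set* if they belong to the same sets $C_k$. The collection of decision sets is $\mathcal D$. The proof in [1] uses the following three conventions, which we also adopt.

**(i) The margin is a minimum width.** Let $T_p(u)$ consist of the $2K$ boundary heights $g_k^{(1)}(u),g_k^{(2)}(u)$. Then $|\gamma|$ is the smallest distance between two of them, minimized over $u$. The sign of $\gamma$ is positive if the supports are disjoint and negative otherwise. This follows the description of the margin in [1, §2] and its use in [1, §7.1], although the displayed formula there has a sup-norm.

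**(ii) Separated layers are separate decision sets.** For $\gamma\ne0$, the boundary graphs never meet. They therefore have a fixed order, with $g_k^{(1)}<g_k^{(2)}$. They cut $\mathcal X$ into *layers*, the level sets of

$$\ell_p(u,t)=\#\{s\in T_p(u):s<t\}.$$

Crossing a graph changes membership in exactly one $C_k$. Thus, apart from points on the graphs, a decision set is a union of nonconsecutive layers, and a connected decision set is a single layer. Connectedness is automatic when $\gamma>0$, and [1, §7.1] presupposes it when joining two points by a chain inside their decision set. If a decision set has several layers, we count them as separate decision sets.

**(iii) Clairvoyance is knowledge of which points belong together.** As in [1, §7.2], a clairvoyant learner uses $\mathcal D$ to tell which of its input points share a decision set. Formally,

$$\widehat f_{\mathcal D,n}(x)=F(x,\mathcal L,\Pi_p),$$

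where $F$ is any measurable rule and $\Pi_p$ is the partition of the list $x,X_1,\dots,X_n$ according to the values of $\ell_p$.

We write $\mathcal P_{XY}(\gamma)$ for any collection of joint distributions whose marginals are models with margin $\gamma$.

## 3 Learning the Decision Sets

Let $\lambda=ab$, a lower bound on the size of a density jump, and let $c_0=576B/\lambda^2$. For large $m$, set

$$h=\left\lfloor\left(\frac{m}{c_0\log m}\right)^{1/d}\right\rfloor^{-1},\qquad v=(1+L)\sqrt d\,h,\qquad w=Av,$$

where $A\ge6$ is a constant fixed in Section 7.1. All three lengths are of order $(\log m/m)^{1/d}$. The procedure has two steps.

1) *Histogram.* Partition $\mathcal X$ into cubic cells of side $h$. On each cell, let $\widehat p$ be the number of unlabeled points in the cell divided by $mh^d$. For a density $q$, let $\bar q$ be the function that equals, on each cell, the average of $q$ over that cell.

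2) *Model fitting.* Among the models whose margin exceeds $2w$ in absolute value, choose any $q$ with
$$\|\bar q-\widehat p\|_\infty<\lambda/8,$$
and group points according to $\ell_q$. If there is no such model, put all points in one group.

The histogram has finitely many possible values, so fixing one choice of $q$ for each makes the procedure measurable. It requires neither $K$ nor $\gamma$.

**Lemma 1.** *Define the boundary strip*

$$S=\{(u,t)\in\mathcal X:\ \operatorname{dist}(t,\,T_p(u)\cup\{0,1\})\le w\}.$$

*There is a constant $m_0$ such that, if $m\ge m_0$ and $|\gamma|>2w$, then with probability at least $1-1/m$, for all $x,x'\in\mathcal X\setminus S$,*

$$\ell_q(x)=\ell_q(x')\quad\text{if and only if}\quad\ell_p(x)=\ell_p(x').$$

Section 7.1 contains the proof.

## 4 SSL Performance Relative to a Clairvoyant Learner

The semi-supervised learner runs the clairvoyant rule on the fitted model:

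$$\widehat f_{m,n}(x)=F(x,\mathcal L,\Pi_q).$$

In regression, we first clip $F$ to $[-M,M]$, which cannot increase its risk.

**Theorem 1.** *Suppose that a clairvoyant learner satisfies*

$$\sup_{\mathcal P_{XY}(\gamma)}\mathbb E[\mathcal E(\widehat f_{\mathcal D,n})]\le\epsilon_2(n).$$

*There are constants $c_1,c_2$ and a semi-supervised learner such that, for $n\ge1$, $m\ge2$ and $|\gamma|>c_1(\log m/m)^{1/d}$,*

$$\sup_{\mathcal P_{XY}(\gamma)}\mathbb E[\mathcal E(\widehat f_{m,n})]\le\epsilon_2(n)+c_2\left(\frac1m+n\left(\frac{\log m}{m}\right)^{1/d}\right).$$

*In particular, for every fixed $C_o>0$, if $|\gamma|>C_o(m/(\log m)^2)^{-1/d}$, then*

$$\sup_{\mathcal P_{XY}(\gamma)}\mathbb E[\mathcal E(\widehat f_{m,n})]\le\epsilon_2(n)+O\left(\frac1m+n\left(\frac{m}{(\log m)^2}\right)^{-1/d}\right).$$

The last assertion is Corollary 1 of [1]. The theorem is proved in Section 7.2. Under its margin condition, SSL attains error $O(\epsilon_2(n))$ once $m/\log m$ is at least of order $(n/\epsilon_2(n))^d$.

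## 5 Necessity of the Conventions

The wording of [1] admits a broader reading of each convention in Section 2. None of these readings gives a true statement in general.

**Proposition 1.** *The last assertion of Theorem 1 can fail under each of the following changes:*

*(i) the margin is measured by sup-norm distances between boundary functions;*

*(ii) the clairvoyant learner is told which separated layers belong to the same decision set;*

*(iii) the clairvoyant learner may use the exact sets in an arbitrary way, and the label distribution may depend on those sets.*

The examples are given in Section 7.3. They play no part in the proof of Theorem 1.

## 6 Concluding Remarks

The comparison between semi-supervised and clairvoyant learning follows from one deterministic fact: an approximate histogram determines the layers of a model outside a thin strip. The only concentration result needed is a binomial tail bound.

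Our learner uses the constants of the class, most of which the procedure in [1] does not need. Its fitting step establishes existence, as the theorem requires, and is not meant as an efficient algorithm. When the boundary graphs stay inside the cube, the remark in Section 7.1 gives an explicit replacement. We have not revisited the separate regression upper and lower bounds of [1, §5].

## 7 Proofs

### 7.1 Proof of Lemma 1

We first show that the fitted and true models have similar cell averages. We then locate boundaries from these averages, and finally count them.

**1) Cell averages.** Bernstein's inequality for a binomial variable $N$ states that

$$P(|N-\mathbb EN|\ge s)\le2\exp\left(-\frac{s^2}{2\mathbb EN+2s/3}\right).$$

A cell count has $\mathbb EN\le Bmh^d$. For $s=\lambda mh^d/8$, since $\lambda\le B$, the right side is at most $2\exp(-\lambda^2mh^d/(192B))\le2m^{-3}$. For large $m$ there are at most $m$ cells, so $\|\widehat p-\bar p\|_\infty<\lambda/8$ with probability at least $1-1/m$. On this event the true model is a candidate. Hence $q$ exists, and

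$$\|\bar p-\bar q\|_\infty<\lambda/4.\tag{1}$$

The rest of the proof is deterministic.

**2) Locating boundaries.** For a suitable constant $A$ and all large $m$, smoothness gives

$$|p_k(z)-p_k(y)|\le\lambda/4\quad\text{if } y,z\in C_k,\ \ \|z-y\|\le6v,\ \ y_d\in[w/2,\,1-w/2].\tag{2}$$

This is immediate, with $A=6$, if $\alpha_1\le1$ or if the derivatives of $p_k$ are uniformly bounded, as they are taken to be in [1]. We verify it without a derivative bound after step 3.

For $t\in[w,1-w]$, consider the cells containing $(u,t+2v)$ and $(u,t-2v)$, and put

$$J_p(u,t)=|\bar p(u,t+2v)-\bar p(u,t-2v)|.$$

Points of these cells are at most $6v$ apart and have heights in $[w/2,1-w/2]$. For any boundary function $g$, the signed height above its graph varies by at most $v$ within a cell. The two cells therefore lie entirely on the same side of the graph if $|t-g(u)|>w$, and entirely on opposite sides if $t=g(u)$.

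If $\operatorname{dist}(t,T_p(u))>w$, each $C_k$ contains both cells or misses both. By (2), component $k$ contributes at most $a_k\lambda/4$ to $J_p$. If $t\in T_p(u)$, the margin condition gives the same conclusion for every component except one. For that component, $a_kp_k$ is at least $\lambda$ on one cell and zero on the other. Thus

$$J_p(u,t)\le\lambda/4\ \text{ if }\operatorname{dist}(t,T_p(u))>w,\qquad J_p(u,t)\ge3\lambda/4\ \text{ if }t\in T_p(u).\tag{3}$$

The same holds for $q$, and $|J_p-J_q|<\lambda/2$ by (1). Consequently, *above each $u$, every boundary height of either model in $[w,1-w]$ is within $w$ of a boundary height of the other model*. We call the latter its partner.

**3) Counting boundaries.** Let $(u,s)$ and $(u,t)$ lie in $\mathcal X\setminus S$, with $s\le t$. Then $[s,t]\subset[w,1-w]$. Every height of $p$ is more than $w$ from both $s$ and $t$, so if one of two partners lies in $[s,t]$, both do. Distinct heights of a model have distinct partners, because they are more than $2w$ apart. We thus have injections in both directions, and

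$$\#\bigl(T_p(u)\cap[s,t]\bigr)=\#\bigl(T_q(u)\cap[s,t]\bigr).\tag{4}$$

Taking $s=t$ shows that no graph of either model meets the relatively open set $\mathcal X\setminus S$. Hence $\ell_p-\ell_q$ is locally constant there, and by (4) it depends only on $u$. Each vertical line meets $S$ in a set of length at most

$$(4K+2)w\le6w/a.\tag{5}$$

This is less than $1$ for large $m$, so there is a point of $\mathcal X\setminus S$ above every $u$. Therefore $\ell_p-\ell_q$ defines a locally constant function on the connected set $[0,1]^{d-1}$. This function is constant, which gives the lemma.

*Verification of (2).* The vertical section of $C_k$ through $y$ either has length greater than $2w$ or reaches height $0$ or $1$. In both cases it contains a segment of length $w/2$ through $y$. Take a cube in $\mathcal X$ of side $w/(4(1+L)\sqrt d)$ containing the midpoint of this segment. The cube lies within distance $w$ of $y$, and the Lipschitz condition places it in $C_k$. On it, $|TP_y|\le B+\kappa_1$ once $w\le\min(1,\delta)$.

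Rescale this cube to the unit cube. Since all norms on polynomials of bounded degree are equivalent, we obtain $\|\nabla TP_y\|\le c/w$ within distance $w$ of $y$, where $c$ does not depend on $A$. Hence

$$|p_k(z)-p_k(y)|\le6c/A+\kappa_1(6v)^{\alpha_1}.$$

Taking $A=\max(6,48c/\lambda)$ and $m$ large proves (2). ∎

**Remark:** Suppose that the boundary functions take values in $[0,1]$, and extend the grid by empty cells above and below $\mathcal X$. Every vertical section of $C_k$ now has length greater than $2w$, so (2) and (3) hold at all heights. Mark a height $s$ above $u$ if

$$|\widehat p(u,s+2v)-\widehat p(u,s-2v)|\ge\lambda/2 .$$

On the event of step 1, every boundary height is marked, and every mark is within $w$ of a boundary height. By the pigeonhole principle, for $(u,t)\in\mathcal X\setminus S$, the index $\ell_p(u,t)$ is the largest number of marks below $t$ that are pairwise more than $2w$ apart. The layer of a point can therefore be read from one column of the histogram.

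### 7.2 Proof of Theorem 1

The loss takes values in $[0,\Lambda]$, with $\Lambda=1$ for classification and $\Lambda=4M^2$ for regression. If $m$ is below any fixed constant, both assertions hold for a constant prediction because of the term $1/m$. So assume $m\ge m_0$, and choose $c_1$ such that $2w\le c_1(\log m/m)^{1/d}$.

Let $X$ be an independent test point. By (5), $P(X\in S)\le6Bw/a$. If the conclusion of Lemma 1 holds and none of $X,X_1,\dots,X_n$ lies in $S$, then $\Pi_q=\Pi_p$, and the two learners make the same prediction. For every distribution in $\mathcal P_{XY}(\gamma)$, a union bound now gives

$$
\begin{aligned}
\mathbb E[\mathcal E(\widehat f_{m,n})]-\mathbb E[\mathcal E(\widehat f_{\mathcal D,n})]
&\le\Lambda\,P\bigl(\widehat f_{m,n}(X)\ne\widehat f_{\mathcal D,n}(X)\bigr)\\
&\le\Lambda\left(\frac1m+(n+1)\frac{6Bw}{a}\right).
\end{aligned}
$$

This proves the first assertion. The second follows because $C_o(\log m)^{1/d}\ge c_1$ for all large $m$. ∎

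### 7.3 Proof of Proposition 1

Each example is a classification problem with fixed $n$ and $\gamma$. We bound the worst case excess risk of every semi-supervised learner from below by a number that exceeds $\epsilon_2(n)$ and does not depend on $m$. Letting $m\to\infty$ then contradicts the assertion.

We use the following observation twice. Suppose two distributions have the same marginal and have deterministic labels that differ exactly on a set of mass $\mu$. With probability $\mu(1-\mu)^n$, this set contains the test point and no labeled point. On that event the observations have the same law in both cases. So, for any $m$, every learner has error at least

$$\mu(1-\mu)^n/2\tag{6}$$

under one of the two distributions.

**(i)** Take $d=2$, $a=1/4$, $b=L=1$, $B=4$ and sup-norm margin $1/8$. Let $Y=1$ on $C_1$ and $Y=0$ elsewhere. Copying a label from the same support gives $\epsilon_2(n)=(3/4)^n$. For small $\eta>0$, the class contains the uniform density on the union of

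$$C_1=\{0\le t\le g(u)\},\qquad C_2=\{g(u)+\max(\eta,\,1/8-u)\le t\le1\}.$$

Here $g$ is either $1/2$, or $1/2$ plus a tent of slope $1$ and area $1/n$ supported in $[1/2,1]$, with $n\ge16$. As $\eta\to0$, the two joint distributions converge in total variation to a pair as in (6), with $\mu=128/(127n)$. This lower bound is of order $1/n$ and exceeds $(3/4)^n$ for large $n$.

**(ii)** Take $d=1$, boundary points in $[0,1]$, $a=1/2$, $b=1$, $B=3$, $\alpha_1=1$, $\kappa_1=6$ and $\gamma=-1/3$. These choices force $K=2$ and boundary points $0,1/3,2/3,1$. Each outer third belongs to exactly one component and has mass at least $1/6$. Let $Y=1$ on any outer third belonging to $C_1$, and $Y=0$ elsewhere.

The clairvoyant learner predicts $0$ on the middle third. On an outer third, it finds a labeled point in either outer third. It copies that label if the two points share a decision set, and flips it otherwise. It can fail only if all labeled points lie in the middle third, so $\epsilon_2(n)=(2/3)^n$.

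Now compare two models. In the first, $p_1=1$ on $[0,1]$ and $p_2=3$ on $[1/3,2/3]$. In the second, $p_1(t)=\max(1,6t-1)$ on $[0,2/3]$ and $p_2(t)=p_1(1-t)$. Both marginals take the values $1/2,\,2,\,1/2$ on the three thirds, and the labels differ exactly on the last third. Thus (6) gives $(5/6)^n/12$, which exceeds $(2/3)^n$ for $n\ge12$.

**(iii)** Let $X$ be uniform on $[\theta,\theta+1/2]$, where $0\le\theta\le1/2$. Let $P(Y=1\mid X)$ be $3/4$ for rational $\theta$ and $1/4$ otherwise. A learner that can read $\theta$ has $\epsilon_2(n)=0$.

Compare $\theta=0$ with irrational $\theta\to0$. In the limit the features have the same law, and each of the $2^n$ label sequences has probability at least $4^{-n}$ in both cases. The two probabilities of predicting the non-Bayes label therefore sum to at least $2^{-n}$. Such a prediction costs $1/2$ in excess risk, so the worst case excess risk is at least $2^{-n-2}$ for every $m$. ∎
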